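\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{{\bf X}}
\newcommand{\A}{{\bf A}}
\newcommand{\hm}{\hat\mu_{\bf X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\vspace{.15in}\noindent{\bf #1:}}
\newcommand{\fin}{\hfill$\Box$\vspace{.15in}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{Concentration of the Spectral Measure for Non-Hermitian Stable
Matrices with Low-Rank Jumps, and Its Failure in the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
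\noindent Let the entries of a complex $N\times N$ matrix form an
$\al$-stable vector, $0<\al<2$, whose L\'evy measure is carried by matrices
of rank at most $r$. We show that smooth compactly supported linear
statistics of its eigenvalues concentrate whenever $r=o(N)$. If the L\'evy
measure is invariant under multiplication by phases, the bounds are
exponential, with speed $N/r$. The Gaussian analogue is false: a sum of
independent complex Gaussian multiples of projections of rank $o(N)$ can have
almost all its eigenvalues near one random point. In the phase invariant case,
and for $1\le\al\le2$, the largest possible variance over all $N$ and
$r\le\rho N$ has exact order $\min\{1,\rho/(2-\al)\}$. We also determine which
phase invariant iid coefficients with a finite negative moment behave like the
stable ones.
\end{abstract}

\section{Introduction and Statements of Results:}

The spectral measure of a large Hermitian random matrix is usually close to
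its mean, and two deterministic facts account for most of what is known about
this. The first is that the eigenvalues are Lipschitz functions of the
entries. It underlies the work of Guionnet and Zeitouni \cite{GZ} on
independent entries, and that of Houdr\'e and Xu \cite{HX} on entries forming
an arbitrary infinitely divisible or stable vector. The second is that a
perturbation of rank $r$ moves the spectral distribution function by at most
$r/N$. It gives bounds free of moment assumptions (Guntuboyina and Leeb
\cite{GL}, Bordenave, Caputo and Chafa\"\i\ \cite{BCC}).

Without Hermitian symmetry, both facts are lost. Placing the entry $2^{-N}$ in
the corner of a nilpotent Jordan block moves all its eigenvalues from $0$ to
the circle of radius $1/2$. The non-Hermitian results we know of rely instead
on explicit densities or on independence. For instance, Chafa\"\i, Hardy and
Ma\"\i da \cite{CHM} prove concentration for Coulomb gases, Costello and Vu
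\cite{CV} for determinants with independent entries, and \cite{BCC} identifies
the limiting spectral measure for iid heavy-tailed entries with a bounded
density. Ensembles with dependent stable entries have mostly been studied in
the Hermitian case (e.g., see \cite{BC}, \cite{KZ}).

We ask here what remains, for non-Hermitian matrices, in the generality of
\cite{HX}, where the spherical part of the L\'evy measure is arbitrary. Some
restriction is needed, since a random multiple of the identity does not
concentrate. We show that for $\al<2$ it suffices that the jumps have small
rank. In \cite{HX}, care is taken to recover Gaussian bounds as $\al\to2$. In
our setting this is impossible: the result is false at $\al=2$, and we find
the exact rate at which it degenerates.

Let us fix the notation. For a complex $N\times N$ matrix $\X$ with
eigenvalues $\lambda_1,\dots,\lambda_N$, counted with algebraic multiplicity,
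put
$$\hm(f)=\frac1N\sum_{i=1}^Nf(\lambda_i),\qquad
L_z=L_z(\X)=\frac1N\ln|\det(\X-z)|,\quad z\in\C.$$
Let $C_c^2$ be the set of real, compactly supported, twice continuously
differentiable functions on $\C$, and let
$\|f\|_\Delta=\frac1{2\pi}\int_\C|\Delta f|$. For such $f$, the map
$\X\mapsto\hm(f)$ is bounded and continuous.

View the matrices as a real Euclidean space, with the Hilbert-Schmidt norm and
unit sphere $S$. For $0<\al<2$, $\X$ is $\al$-stable if it is infinitely
divisible, with an arbitrary shift, no Gaussian component, and L\'evy measure
\begin{equation}\label{levy}
\nu(B)=\int_S\sigma(d\Theta)\int_0^\infty{\bf 1}_B(t\Theta)\frac{dt}{t^{1+\al}},
\end{equation}
where $\sigma$ is a finite measure. We say that $\X$ has {\it jumps of rank at
most} $r$, $1\le r\le N$, if $\sigma$ is carried by matrices of rank at most
$r$, and that $\X$ is {\it circular} if $\sigma$ is invariant under all the
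maps $\Theta\mapsto e^{i\theta}\Theta$. Likewise, a complex random variable
$\xi$ is circular if $e^{i\theta}\xi$ has the law of $\xi$ for all $\theta$.

Our first result concerns circular matrices.

\begin{theo}\label{circ}
Let $\X$ be a circular $\al$-stable matrix, $0<\al<2$, with jumps of rank at
most $r$. There is $c>0$, depending only on $\al\wedge1$, for which the
following hold.
\begin{itemize}
\item[(i)] If $\PP(\det(\X-z)\ne0)>0$, then $L_z$ is integrable and, for all
$\delta>0$,
$$\PP\big(|L_z-\E L_z|\ge\delta\big)\le
2\exp\Big\{-c(2-\al)\frac Nr(\delta^2\wedge\delta)\Big\}.$$
\item[(ii)] For all $f\in C_c^2$ with $\|f\|_\Delta\le1$, and all $\delta>0$,
$$\PP\big(|\hm(f)-\E\hm(f)|\ge\delta\big)\le
2\exp\Big\{-c(2-\al)\frac Nr(\delta^2\wedge\delta)\Big\}.$$
\item[(iii)] Let $\mathcal F$ be the set of real $1$-Lipschitz functions
supported in the closed unit disc. For all $0<\delta\le1$,
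$$\PP\Big(\sup_{f\in\mathcal F}|\hm(f)-\E\hm(f)|\ge\delta\Big)\le
2\exp\Big\{-c(2-\al)\frac Nr\delta^4\Big\}.$$
\end{itemize}
\end{theo}

\begin{remk}
\begin{itemize}
\item[(i)] The bounds involve neither the shift nor the total mass of
$\sigma$, and no estimate on the smallest singular value is required.
\item[(ii)] A stable matrix with independent entries, or independent rows, has
jumps of rank one. So does a matrix for which $\sigma$ is any measure on the
matrices $uv^*$, although then no two entries need be independent.
\item[(iii)] The order $N\delta^2/r$ cannot be improved. For a block diagonal
matrix whose $N/r$ blocks are iid multiples of the identity, $\hm(f)$ is an
average of $N/r$ iid variables.
\end{itemize}
\end{remk}

Without circularity we obtain a weaker estimate, which is still effective
whenever $r=o(N)$. It covers real matrices and skewed laws.

\begin{theo}\label{gen}
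Let $\X$ be any $\al$-stable matrix, $0<\al<2$, with jumps of rank at most
$r$. There is $C(\al)$, depending only on $\al$, such that for all
$f\in C_c^2$,
$$\E\big|\hm(f)-\E\hm(f)\big|\le
C(\al)\|f\|_\Delta\Big(\frac rN\Big)^{\frac1{2+2\al}}.$$
\end{theo}

To compare with the Gaussian case, we need a formulation without jumps. Given
a complex random variable $\xi$, a {\it $\xi$-pencil of rank at most} $r$ is a
matrix
\begin{equation}\label{pencil}
\X=\A+\sum_{k=1}^M\xi_k\Theta_k,\qquad \operatorname{rank}\Theta_k\le r,
\end{equation}
where $\A$ and the $\Theta_k$ are deterministic $N\times N$ matrices, the
$\xi_k$ are independent copies of $\xi$, and $M$ is arbitrary. For
$0<\al\le2$, let $\xi^{(\al)}$ be the circular variable with
$\E e^{i\re(\bar t\xi^{(\al)})}=e^{-|t|^\al}$, $t\in\C$. When $\al<2$, the
matrices of Theorem \ref{circ} include the $\xi^{(\al)}$-pencils of rank at
most $r$, and each of them is a limit in law of such pencils. The variable
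$\xi^{(2)}$ is complex Gaussian, and for it concentration fails completely.

\begin{theo}\label{gauss}
For any $\rho,\delta>0$ there are $N$, a constant $a>0$, and $N\times N$
orthogonal projections $P_1,\dots,P_M$ of rank at most $\rho N$, with the
following property. If $\X=a\sum_k\xi_kP_k$, where the $\xi_k$ are independent
copies of $\xi^{(2)}$, then $Z=N^{-1}\tr\X$ has the law of $\xi^{(2)}$ and
$$\E\,\frac1N\sum_{i=1}^N|\lambda_i-Z|^2\le\delta.$$
\end{theo}

Thus the spectral measure is close to the random point mass at $Z$. The next
result describes the passage between the two behaviors. It shows that the
factor $2-\al$ in Theorem \ref{circ} is of the right order.

\begin{theo}\label{order}
Let $V(\al,\rho)$ be the supremum of $\Var\hm(f)$ over all $N$, all
$N\times N$ $\xi^{(\al)}$-pencils of rank at most $\rho N$, and all
$f\in C_c^2$ with $\|f\|_\infty+\|f\|_\Delta\le1$. There are absolute
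constants $c,C>0$ such that, for $1\le\al\le2$ and $0<\rho\le1$,
$$c\min\Big\{1,\frac\rho{2-\al}\Big\}\le V(\al,\rho)\le
C\min\Big\{1,\frac\rho{2-\al}\Big\},$$
where the minimum is $1$ if $\al=2$.
\end{theo}

\begin{remk}
\begin{itemize}
\item[(i)] Viewing the matrix of Theorem \ref{gauss} as an operator on
$\mathbb R^{2N}$ gives a real matrix with real Gaussian coefficients, of the
same relative rank, whose eigenvalues cluster at $Z$ and $\bar Z$.
\item[(ii)] In the Gaussian examples $r/N$ is small, but $r$ itself is very
large. We do not know whether all Gaussian pencils of bounded rank
concentrate. Nor do we claim that the exponent in Theorem \ref{gen} is optimal.
\end{itemize}
\end{remk}

Finally, we identify the property of the stable laws which is at work. The
tails must be neither too light nor too heavy.

\begin{theo}\label{char}
Let $\xi$ be circular, with $\E|\xi|^{-b}<\infty$ for some $b>0$, and let
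$$Q(x)=\frac{x^2\,\PP(|\xi|>x)}{\E\big[|\xi|^2;\,|\xi|\le x\big]}.$$
The following are equivalent.
\begin{itemize}
\item[(i)] $0<\liminf_{x\to\infty}Q(x)\le\limsup_{x\to\infty}Q(x)<\infty$.
\item[(ii)] There is $c>0$ such that for all $1\le r\le N$, all $N\times N$
$\xi$-pencils of rank at most $r$, all $f\in C_c^2$ with $\|f\|_\Delta\le1$,
and all $\delta>0$,
$$\PP\big(|\hm(f)-\E\hm(f)|\ge\delta\big)\le
2\exp\Big\{-c\frac Nr(\delta^2\wedge\delta)\Big\}.$$
\item[(iii)] For every $f\in C_c^2$, $\Var\hm(f)\to0$ along every sequence of
$\xi$-pencils with $r/N\to0$.
\end{itemize}
\end{theo}

\begin{remk}
\begin{itemize}
\item[(i)] Both halves of condition (i) are classical. The lower bound is
L\'evy's criterion \cite{Le} for lying outside the domain of partial
attraction of the normal law. The upper bound is Feller's criterion \cite{Fe}
for stochastic compactness.
\item[(ii)] We pass from eigenvalues to determinants as in Girko \cite{Gi}.
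The determinant is then handled by tensorizing a one-variable inequality. This
is the hypercontraction method, developed for multilinear forms and stable
variables by Krakowiak and Szulga \cite{KS}, \cite{Sz}, and used here at
exponents near zero. For complex Gaussian variables and holomorphic
polynomials, Janson \cite{Ja} showed that dilation by $t$ is a contraction
from $L^p$ to $L^q$, $0<p\le q$, exactly when $t^2\le p/q$. Nothing of this
survives as $p\to0$, in agreement with Theorem \ref{gauss}.
\item[(iii)] The rotation of two Gaussian vectors in the proof of Theorem
\ref{gen} is the device of Maurey and Pisier, applied to polynomials by Kane
\cite{Ka}. Our examples iterate Dirac's linearization of a quadratic form by
anticommuting matrices; see Netzer and Thom \cite{NT} for its use in
determinantal representations.
\end{itemize}
\end{remk}

\section{Proofs:}

Since $\frac1{2\pi}\ln|z|$ is the fundamental solution of the Laplacian,
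$\hm(f)=\frac1{2\pi}\int\Delta f(z)L_z\,dz$ for $f\in C_c^2$, where $dz$ is
the area measure. Suppose that $L_z$ is integrable and that $\E|L_z-\E L_z|$
is bounded, for $z$ outside a finite set. Then almost surely both $L_z$ and
$L_z-\E L_z$ are locally integrable in $z$, and
\begin{equation}\label{girko}
\hm(f)-\E\hm(f)=\frac1{2\pi}\int\Delta f(z)\,(L_z-\E L_z)\,dz,
\end{equation}
because the two sides are centered and differ by a constant.

For the pencil (\ref{pencil}), $\det(\X-z)$ is a polynomial in
$\xi_1,\dots,\xi_M$ of total degree at most $N$, and of degree at most $r$ in
each variable. It is not identically zero if $z$ is not an eigenvalue of $\A$.
The upper bounds use nothing else about matrices. We begin with a
tensorization lemma. Call a complex random variable $\xi$ {\it admissible} if
$\E\ln^+|\xi|<\infty$ and $\inf_{w\in\C}\E\ln|\xi-w|>-\infty$.

\begin{lem}\label{tensor}
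Let $\xi,\eta$ be admissible and let $a\in\mathbb R$ be such that
\begin{equation}\label{one}
\ln\E|\xi-w|^a\le a\,\E\ln|\eta-w|,\qquad\text{for all }w\in\C.
\end{equation}
Let $p\not\equiv0$ be a polynomial of degree at most $r$ in each variable.
Then, for independent copies of $\xi$ and of $\eta$,
$$\ln\E|p(\xi_1,\dots,\xi_M)|^{a/r}\le\frac ar\,\E\ln|p(\eta_1,\dots,\eta_M)|.$$
\end{lem}

\pf{Proof} First, $\ln|p|$ is integrable whenever its arguments are
independent and admissible. The positive part is clearly integrable. For the
negative part, factor $p$ in its last variable, integrate in that variable,
and apply induction to the leading coefficient.

Put $s=a/r$. If $q(x)=q_0\prod_{j=1}^n(x-w_j)$, with $n\le r$ and $q_0\ne0$,
H\"older's inequality and (\ref{one}) give
\begin{equation}\label{onevar}
\ln\E|q(\xi)|^s\le s\ln|q_0|+\frac1r\sum_{j=1}^n\ln\E|\xi-w_j|^a
\le s\,\E\ln|q(\eta)|.
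\end{equation}
Let $p_k=p(\xi_1,\dots,\xi_k,\eta_{k+1},\dots,\eta_M)$ and
$Y_k=\E_\eta\ln|p_k|$, where a subscript indicates the variables which are
integrated. Then
$$\E_{\xi_k}e^{sY_k}\le\exp\big\{\E_\eta\ln\E_{\xi_k}|p_k|^s\big\}
\le e^{sY_{k-1}}.$$
For the first inequality, apply Jensen's inequality
$\exp\E_\eta\ln F\le\E_\eta F$ to $F=|p_k|^s/\E_{\xi_k}|p_k|^s$, and integrate
in $\xi_k$. The second is (\ref{onevar}). Hence $\E e^{sY_M}\le e^{sY_0}$,
which is the claim. \fin

Next we check (\ref{one}) when $\eta$ is a dilate of $\xi$. Write $R=|\xi|$,
$T(x)=\PP(R>x)$ and $H(x)=\E[(R/x)^2\wedge1]$.

\begin{lem}\label{dilate}
Let $\xi$ be circular. Assume that for some $A,\Lambda\ge1$, $0<b\le1/2$, and
all $x,y\ge1$,
\begin{equation}\label{tails}
\E R^{-b}\le A,\quad T(1)\ge\frac1A,\quad T(xy)\le Ay^{-2b}T(x),\quad
H(x)\le\Lambda T(x).
\end{equation}
Then $\xi$ is admissible, and there is $K=C(A,b)\Lambda$ such that (\ref{one})
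holds with $\eta=e^{Ka}\xi$, whenever $|a|\le1/K$.
\end{lem}

\pf{Proof} Below, $C$ depends only on $A$ and $b$. By (\ref{tails}), for
$x\ge1$,
\begin{equation}\label{over}
\E\big[(R/x)^b;R>x\big]=T(x)+\int_1^\infty by^{b-1}T(xy)\,dy\le(1+A)T(x).
\end{equation}
In particular $\E R^b\le C$. Now fix $w$ and put $x=|w|$. Averaging over the
phase of $\xi$ gives
$$h(t):=\E\ln|e^t\xi-w|=\E\ln(e^tR\vee x).$$
Thus $h(0)\ge\E\ln R$, and $\xi$ is admissible. Moreover,
$h'(t)=T(e^{-t}x)\ge T(ex)$ for almost all $|t|\le1$, and so
\begin{equation}\label{gain}
a\,h(Ka)\ge a\,h(0)+Ka^2T(ex),\qquad|a|\le1/K.
\end{equation}

Let $\psi(u)=u^2e^{b|u|/2}$ and $Y=\ln|\xi-w|-\ln(x\vee1)$. For $|a|\le b/2$
we have $e^{au}\le1+au+a^2\psi(u)$, and therefore
\begin{equation}\label{loss}
\ln\E|\xi-w|^a\le a\,\E\ln|\xi-w|+a^2\E\psi(Y).
\end{equation}
We claim that $\E\psi(Y)\le CH(x\vee1)$. Note that
$\psi(\ln t)\le C(t^b+t^{-b})$, that $|1-ye^{i\theta}|\ge|\sin\theta|$, and
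that $\big|\ln|1-ye^{i\theta}|\big|\le2y$ for $0\le y\le1/2$. Hence
$$\int_0^{2\pi}\psi\big(\ln|1-ye^{i\theta}|\big)\,d\theta\le C(y^2\wedge y^b),
\qquad y>0.$$
For $x\ge1$, take $y=R/x$ and use (\ref{over}) to get the claim. For $x<1$,
use $R|\sin\theta|\le|\xi-w|\le R+1$, where $\theta$ is uniform and
independent of $R$. This gives $\E\psi(Y)\le C$, while $H(1)\ge1/A$. The claim
follows. Finally,
$$H(x\vee1)\le e^2H\big(e(x\vee1)\big)\le e^2\Lambda T(ex).$$
Comparing (\ref{loss}) with (\ref{gain}) proves the lemma, once $C(A,b)\ge2/b$
is large enough. \fin

\begin{prop}\label{laplace}
Let $\xi$ and $K$ be as in Lemma \ref{dilate}, and let $\X$ be a $\xi$-pencil
of rank at most $r$. If $\PP(\det(\X-z)\ne0)>0$, then
\begin{equation}\label{lap}
\E\exp\big\{sN(L_z-\E L_z)\big\}\le\exp\{KrNs^2\},\qquad|s|\le\frac1{Kr}.
\end{equation}
\end{prop}

\pf{Proof} Write $\det(\X-z)=p(\xi_1,\dots,\xi_M)$. By circularity,
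$$G(t):=\E\ln|p(e^t\xi_1,\dots,e^t\xi_M)|=\E\int_0^{2\pi}
\ln|p(e^{t+i\theta}\xi_1,\dots,e^{t+i\theta}\xi_M)|\frac{d\theta}{2\pi}.$$
The polynomial $\zeta\mapsto p(\zeta\xi_1,\dots,\zeta\xi_M)$ has degree at
most $N$, so $G$ is $N$-Lipschitz by Jensen's formula. Lemmas \ref{tensor} and
\ref{dilate}, with $a=rs$, now give
$\ln\E e^{sNL_z}\le sG(Krs)\le sG(0)+KrNs^2$. \fin

\pf{Proof of Theorem \ref{circ}}

Let $\xi$ be circular with $T(x)=x^{-\al}$, $x\ge1$. Then (\ref{tails}) holds
with $A=1$, $b=(\al\wedge1)/2$ and $\Lambda=2/(2-\al)$. Hence $K=C/(2-\al)$,
where $C$ depends only on $\al\wedge1$.

Up to a shift, the characteristic function of $\X$ at a matrix ${\bf B}$ is
$\exp\{-c_\al\int|\tr{\bf B}^*\Theta|^\al\sigma(d\Theta)\}$. Approximating
$\sigma$ by finitely supported measures on its support shows that $\X$ is a
limit in law of $\xi^{(\al)}$-pencils of rank at most $r$. In turn,
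$n^{-1/\al}(\xi_1+\dots+\xi_n)$ converges in law to a nonzero multiple of
$\xi^{(\al)}$. As the $\Theta_k$ in (\ref{pencil}) may be repeated, $\X$ is
the limit in law of a sequence $\X_n$ of $\xi$-pencils of rank at most $r$.

Let $\PP(\det(\X-z)\ne0)>0$, which excludes at most $N$ values of $z$. Then
$\X_n$ satisfies (\ref{lap}) for large $n$. The means $\E L_z(\X_n)$ are
bounded, since otherwise $|\det(\X_n-z)|$ would tend in probability to $0$ or
to $\infty$ along a subsequence. So the variables $L_z(\X_n)$ are uniformly
integrable, and (\ref{lap}) passes to $\X$ by Fatou's lemma. Markov's
inequality with $s=\pm(\delta\wedge1)/(2Kr)$ gives
$$\PP\big(|L_z-\E L_z|\ge\delta\big)\le
2\exp\Big\{-\frac{N}{4Kr}(\delta^2\wedge\delta)\Big\},$$
which is part (i).

For part (ii), we may assume $\|f\|_\Delta=1$. Apply Jensen's inequality in
(\ref{girko}), with the probability measure $|\Delta f|\,dz/2\pi$, and use
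(\ref{lap}) with both signs of $s$. Then
\begin{equation}\label{lapf}
\E\exp\big\{sN(\hm(f)-\E\hm(f))\big\}\le\exp\{KrNs^2\},\qquad|s|\le\frac1{Kr},
\end{equation}
and we conclude as before.

For part (iii), convolve $f\in\mathcal F$ with a smooth probability density
supported in the disc of radius $\delta/4$, obtained by scaling a fixed one.
The result is within $\delta/4$ of $f$, is supported in $\{|z|\le2\}$, and has
Laplacian at most $C/\delta$ in modulus. By (\ref{girko}), the supremum in
(iii) is at most $\delta/2+C\bar L/\delta$, where $\bar L$ is the average of
$|L_z-\E L_z|$ over $\{|z|\le2\}$. Jensen's inequality and (\ref{lap}) give
$\E e^{sN\bar L}\le2e^{KrNs^2}$ for $0\le s\le1/(Kr)$. Markov's inequality,
applied to the event $\{\bar L\ge\delta^2/2C\}$, finishes the proof. \fin

\pf{Proof of Theorem \ref{gen}}

Without circularity, a dilation need not increase $\E\ln|\xi-w|$, and we use a
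small complex perturbation instead. Constants depend only on $\al$. Let
$\PP(R>x)=x^{-\al}$, $x\ge1$, and let $g,h_1,h_2$ be standard real Gaussian
variables, all four being independent. For $0<\ep\le1$, put
$$\xi=Rg^2,\qquad\eta=R(g+\ep h)^2,\qquad h=h_1+ih_2.$$
Here $\xi\ge0$ and $\PP(\xi>x)\sim cx^{-\al}$. Suitably centered and
normalized sums of copies of $\xi$ thus converge to a stable variable with
L\'evy measure $t^{-1-\al}dt$ on $(0,\infty)$. Discretizing $\sigma$ in
(\ref{levy}), we see that $\X$ is a limit in law of $\xi$-pencils of rank at
most $r$, the centerings being absorbed in $\A$. It is therefore enough to
treat such a pencil.

We first verify (\ref{one}). Take $b=(\al\wedge1)/4$, and let $x=|w|$, $\psi$
and $Y$ be as in (\ref{loss}). For $x\ge1$, integration in $R$ and a change of
variable give
$$\E\psi(Y)\le\frac{\al\,\E|g|^{2\al}}{x^\al}\,\sup_\theta
\int_0^\infty\psi\big(\ln|1-te^{i\theta}|\big)\frac{dt}{t^{1+\al}}
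\le\frac C{x^\al}.$$
The integral is bounded near $0$ since $\al<2$, near $1$ since
$|1-te^{i\theta}|\ge|1-t|$, and near infinity since $b<\al$. For $x<1$, we
have $\big(|g|-\sqrt{x/R}\big)^2\le|\xi-w|\le\xi+1$, so $\E\psi(Y)\le C$.
Hence $\xi$ is admissible, and
\begin{equation}\label{loss2}
\ln\E|\xi-w|^a\le a\,\E\ln|\xi-w|+Ca^2(x\vee1)^{-\al},\qquad0<a\le b/2.
\end{equation}
Next, let $u^2=w/R$. Averaging over the phase of $h$,
$$\E\ln|\eta-w|-\E\ln|\xi-w|=\sum_\pm\E\ln^+\frac{\ep|h|}{|g\pm u|}
\ge c\,\ep^{1+2\al}(x\vee1)^{-\al},$$
where we kept only the event $\{|g|\le\ep,\ R\ge(x\vee1)/\ep^2,\ |h|\ge4\}$.
So $\eta$ is admissible and, by (\ref{loss2}), inequality (\ref{one}) holds
with $a=c'\ep^{1+2\al}$.

Write again $\det(\X-z)=p(\xi_1,\dots,\xi_M)$, with $p\not\equiv0$. We claim
that
\begin{equation}\label{bern}
\E\ln|p(\eta_1,\dots,\eta_M)|\le\E\ln|p(\xi_1,\dots,\xi_M)|+2N\ep.
\end{equation}
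Condition on the $R_k$, and let $P(y)=p(R_1y_1^2,\dots,R_My_M^2)$. For
independent standard Gaussian vectors ${\bf g},{\bf g}'$ in $\mathbb R^M$,
$F(\theta)=P({\bf g}\cos\theta+{\bf g}'\sin\theta)$ is a trigonometric
polynomial of degree at most $2N$. By Jensen's formula,
$t\mapsto\frac1{2\pi}\int_0^{2\pi}\ln|F(\theta+it)|\,d\theta$ is
$2N$-Lipschitz. For each real $\theta$, $F(\theta+it)$ has the law of
$P({\bf g}\cosh t+i{\bf g}'\sinh t)$. When $\sinh t=\ep$, so that $t\le\ep$,
this is the conditional law of $p(\eta_1,\dots,\eta_M)$. Taking expectations
proves (\ref{bern}).

By Lemma \ref{tensor} and (\ref{bern}),
$\E\exp\{(aN/r)(L_z-\E L_z-2\ep)\}\le1$. Hence
$$\E|L_z-\E L_z|=2\,\E(L_z-\E L_z)^+\le4\ep+\frac{2r}{c'\ep^{1+2\al}N}.$$
Take $\ep=(r/N)^{1/(2+2\al)}$ and use (\ref{girko}). \fin

The examples rest on an operation which halves the relative rank of a pencil,
and whose effect on the eigenvalues is explicit. Fix $1\le\al\le2$. For
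$m\ge1$, let $\gamma_1,\dots,\gamma_m$ be Hermitian matrices of size $2^m$
with
$$\gamma_k^2=I,\qquad\tr\gamma_k=0,\qquad
\gamma_j\gamma_k=-\gamma_k\gamma_j,\quad j\ne k.$$
For example, $\gamma_k=\sigma_3^{\otimes(k-1)}\otimes\sigma_1\otimes
I_2^{\otimes(m-k)}$, where $\sigma_1,\sigma_3$ are Pauli matrices. Given
independent copies $\X_1,\dots,\X_m$ of an $N\times N$ pencil $\X$, let
$\hat\X_k$ be $\X_k$ acting on the $k$th factor of $(\C^N)^{\otimes m}$, and
set
\begin{equation}\label{step}
\X'=m^{-1/\al}\sum_{k=1}^m\hat\X_k\otimes(I+\gamma_k).
\end{equation}
By a {\it typical eigenvalue} of a random matrix we mean one chosen uniformly
at random, with multiplicity, after the matrix has been drawn.

\begin{lem}\label{recur}
Let $\lambda_1,\dots,\lambda_m$ be independent copies of a typical eigenvalue
of $\X$, and let $y_k=m^{-1/\al}\lambda_k$. A typical eigenvalue of $\X'$ has
the law of
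\begin{equation}\label{rec}
\lambda'=\sum_{k=1}^my_k\pm\Big(\sum_{k=1}^my_k^2\Big)^{1/2},
\end{equation}
where the sign is uniform and independent of the $y_k$.
\end{lem}

\pf{Proof} Triangularize each $\X_k$ in its own tensor factor. In the
lexicographically ordered product basis, all the $\hat\X_k$ are then upper
triangular. So $\X'$ is block triangular, with one diagonal block
$\sum_ky_k(I+\gamma_k)$ for each choice of an eigenvalue of every $\X_k$. The
matrix $\sum_ky_k\gamma_k$ has square $(\sum_ky_k^2)I$ and trace zero. Its
eigenvalues are thus the two square roots of $\sum_ky_k^2$, with equal
multiplicities. \fin

Start from the $1\times1$ matrix $\xi^{(\al)}$ and apply (\ref{step}) $d$
times, with values of $m$ to be chosen. Call the result $\X^{(d)}$, and let
$\lambda^{(d)}$ be a typical eigenvalue. Since $(I+\gamma_k)/2$ is an
orthogonal projection onto half of the space, induction shows that:
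\begin{itemize}
\item[(a)] $\X^{(d)}=a\sum_k\xi_kP_k$, where $a>0$, the $\xi_k$ are
independent copies of $\xi^{(\al)}$, and the $P_k$ are orthogonal projections
of rank $2^{-d}$ times the dimension;
\item[(b)] the normalized trace $Z=\E[\lambda^{(d)}\,|\,\X^{(d)}]$ has the law
of $\xi^{(\al)}$;
\item[(c)] $\lambda^{(d)}$ is circular, because $e^{i\theta}\X^{(d)}$ has the
law of $\X^{(d)}$.
\end{itemize}

\pf{Proof of Theorem \ref{gauss}}

Let $\al=2$. If $\lambda$ is circular and square integrable, then
$\E\lambda=\E\lambda^2=0$, and (\ref{rec}) gives
$$\E|\lambda'|^2=\E|\lambda|^2+\E\Big|\frac1m\sum_{k=1}^m\lambda_k^2\Big|.$$
By the law of large numbers in $L^1$, the last term tends to $0$ as
$m\to\infty$. Fix $d\ge1$ with $2^{-d}\le\rho$, and at each step choose $m$ so
that this term is at most $\delta/d$. Then, by (b),
$\E|\lambda^{(d)}-Z|^2=\E|\lambda^{(d)}|^2-\E|Z|^2\le\delta$. \fin

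When $\al<2$, the squares in (\ref{rec}) no longer cancel. A single large term
$y$ produces the eigenvalues $0$ and $2y$, so that for $\al$ near $2$ each step
roughly doubles the tail. The next lemma makes this precise. Say that a
circular variable $\lambda$ has {\it type} $(\tau,v)$ if
$$\PP(|\lambda|>x)\le\tau x^{-\al}\ \text{ for all }x\ge\tau^{-12},
\quad\text{and}\quad\E\big[|\lambda|^2;\,|\lambda|\le\tau^{-12}\big]\le v.$$

\begin{lem}\label{type}
For each $\bar v>0$ there are $C_1$ and $0<\tau_*\le1/4$, depending only on
$\bar v$, with $C_1\tau_*\le1$, such that the following holds. If $\lambda$
has type $(\tau,v)$, with $0<2-\al\le\tau\le\tau_*$ and $v\le\bar v$, and if
$m=\lceil\tau^{-26}\rceil$, then $\lambda'$ in (\ref{rec}) has type
$$\big(2\tau+C_1\tau^2,\ v+C_1\tau\ln(1/\tau)\big).$$
\end{lem}

\pf{Proof} Constants depend only on $\bar v$, and $\tau_*$ is taken small. Put
$\ep=2-\al$ and $t_0=\tau^{-12}m^{-1/\al}$. As $3/2\le\al<2$, we have
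$\tau^6\le t_0\le\tau$. The hypothesis gives
$$\sum_k\PP(|y_k|>t)\le\tau t^{-\al}\ \text{ for }t\ge t_0,\qquad
\sum_k\E\big[|y_k|^2;\,|y_k|\le t_0\big]\le v.$$
Integrating by parts, we find for $t\ge1$,
\begin{align*}
\sum_k\E\big[|y_k|^2;\,t_0<|y_k|\le t\big]&\le
\ell(t):=\tau t^\ep\big(1+2\ln(t/t_0)\big)\le Ct^{1/2},\\
\sum_k\E\big[|y_k|^4;\,|y_k|\le t\big]&\le C\tau t^{4-\al}.
\end{align*}
Let $S_t=\sum_ky_k{\bf 1}_{\{|y_k|\le t\}}$,
$q_t=\sum_ky_k^2{\bf 1}_{\{|y_k|\le t\}}$ and $W_t=|S_t|+|q_t|^{1/2}$. By
circularity, $S_t$ and $q_t$ are sums of independent centered variables.
Expanding $\E|S_t|^4$ and $\E|q_t|^2$, we get
\begin{equation}\label{fourth}
\E W_t^4\le C\big((v+\ell(t))^2+\tau t^{4-\al}\big)\le C\tau t^{4-\al},
\qquad t\ge1/\tau.
\end{equation}

We first bound the tail. Let $x\ge(3\tau)^{-12}$ and $t=\tau^3x$, so that
$t\ge1/\tau$. By (\ref{fourth}), $\PP(W_t>\tau x)\le C\tau^3x^{-\al}$. The
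probability that two of the $|y_k|$ exceed $t$ is at most
$$(\tau t^{-\al})^2\le\tau^{-10}x^{-2\al}\le C\tau^2x^{-\al}.$$
Exclude these two events. If no $|y_k|$ exceeds $t$, then
$|\lambda'|\le W_t<x$. Otherwise there is exactly one such term $y$, and
$\lambda'=y+S_t\pm\omega$, where $\omega^2=y^2+q_t$. Choose the root $\omega$
with $|\omega-y|\le|\omega+y|$, so that $|\omega-y|^2\le|q_t|$. The two
possible values of $\lambda'$ are then within $W_t\le\tau x$ of $0$ and of
$2y$. Only the second can exceed $x$ in modulus, and only if
$|y|>(1-\tau)x/2$. Therefore
$$\PP(|\lambda'|>x)\le\frac\tau2\Big(\frac2{(1-\tau)x}\Big)^\al+C\tau^2x^{-\al}
\le(2\tau+C_1\tau^2)x^{-\al}.$$
Since $\tau':=2\tau+C_1\tau^2\le3\tau$, this holds for all $x\ge\tau'^{-12}$.

For the truncated second moment, take $t=\tau^{-12}\ge\tau'^{-12}$. Since
$\ep\le\tau$, we have $t^\ep\le C$ and $\ell(t)\le C\tau\ln(1/\tau)$.
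Separating the event that some $|y_k|$ exceeds $t$, and averaging over the
sign,
$$\E\big[|\lambda'|^2;\,|\lambda'|\le t\big]\le\E|S_t|^2+\E|q_t|+\tau t^\ep.$$
Here $\E|S_t|^2\le v+\ell(t)$, while
$\E|q_t|\le(\E|q_{t_0}|^2)^{1/2}+\ell(t)\le t_0\sqrt v+\ell(t)$. The sum is at
most $v+C_1\tau\ln(1/\tau)$, provided $C_1$ was chosen large enough. \fin

\pf{Proof of Theorem \ref{order}}

Clearly $V\le1$. For $\al<2$, letting $s\to0$ in (\ref{lapf}) gives
$\Var\hm(f)\le2Kr/N$, with $K=C/(2-\al)$. This is the upper bound.

For the lower bound, all constants are absolute. Let first $\ep=2-\al$ be
positive and small. The L\'evy measure $\nu_\al$ of $\xi^{(\al)}$ is rotation
invariant, with $\nu_\al(|u|>x)=\kappa x^{-\al}$. Since
$$1=\int(1-\cos\re u)\,\nu_\al(du)\ge c\int_{|u|\le1}|u|^2\nu_\al(du)
=\frac{c\al\kappa}\ep,$$
we have $\kappa\le C\ep$. Let $\xi'$ be $\xi^{(\al)}$ with its jumps of
modulus larger than $x$ removed. Then
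$$\PP(\xi'\ne\xi^{(\al)})\le C\ep x^{-\al},\quad\E|\xi'|^2\le Cx^\ep,\quad
\E|\xi'|^4\le C(x^{2\ep}+\ep x^{4-\al}).$$
It follows that $\PP(|\xi^{(\al)}|>x)\le C(\ep x^{-\al}+x^{-2\al})$ and
$\E[|\xi^{(\al)}|^2\wedge x^2]\le Cx^\ep$. Hence, for small $\ep$,
$\xi^{(\al)}$ has type $(\tau_0,v_0)$, where $\tau_0=C_0\ep$ and where
$C_0\ge1$ and $v_0$ are constants.

Apply Lemma \ref{type} with $\bar v=v_0+1$, repeatedly. It produces types
$(\tau_j,v_j)$ with $\tau_{j+1}=2\tau_j+C_1\tau_j^2$, and we stop at the first
$d$ with $\tau_d>\tau_*$. As the $\tau_j$ at least double at each step,
$$\sum_{j<d}\tau_j\le2\tau_*,\qquad
\sum_{j<d}\tau_j\ln(1/\tau_j)\le C\tau_*\ln(1/\tau_*).$$
Decreasing $\tau_*$ if necessary, the second bound keeps $v_j\le\bar v$ at
every step. The first gives $\tau_*<\tau_d\le C2^d\tau_0$, that is,
\begin{equation}\label{rank}
2^{-d}\le C(2-\al).
\end{equation}
Moreover, $\tau_d\le3\tau_*\le1$, so that
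$\PP(|\lambda^{(d)}|>x)\le x^{-3/2}$ for $x\ge\tau_*^{-12}$. Thus there are
constants $\ep_0>0$ and $D\ge20$ such that, for $0<\ep\le\ep_0$,
\begin{equation}\label{ui}
\E\big[|\lambda^{(d)}|;\,|\lambda^{(d)}|>D\big]\le1/4.
\end{equation}
For $\al=2$, the matrices of Theorem \ref{gauss} with $\delta=1$ have
$\E|\lambda^{(d)}|^2\le5$. They too satisfy (\ref{ui}), with $d$ as large as
we wish.

Let $f_0(z)=\chi(z)\re z$, where $0\le\chi\le1$ is smooth, compactly
supported, and equal to $1$ on $\{|z|\le D\}$. For $\X=\X^{(d)}$, (b) and
(\ref{ui}) give $\E|\hm(f_0)-\re Z|\le1/4$. By Fourier inversion, the density
of $\re Z$ is at most $\Gamma(1+1/\al)/\pi\le1/\pi$, so $\E|\re Z-x|\ge\pi/4$
for every real $x$. Consequently
\begin{equation}\label{var}
\Var\hm(f_0)\ge(\pi/4-1/4)^2\ge1/4.
\end{equation}
After normalizing $f_0$, this settles the case $\al=2$.

For $1\le\al\le2-\ep_0$, take $d=0$. Then (\ref{rank}) holds with a larger
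constant, and $\Var f_0(\xi^{(\al)})$ is bounded below, being positive and
continuous in $\al$. So for every $1\le\al<2$ we have a pencil of relative
rank $2^{-d}\le C(2-\al)$ with $\Var\hm(f_0)\ge c$. The block diagonal matrix
made of $n=\lceil2^{-d}/\rho\rceil$ independent copies of it has relative rank
at most $\rho$, and variance at least
$c/n\ge c'\min\{1,\rho/(2-\al)\}$. \fin

\pf{Proof of Theorem \ref{char}}

Keep the notation $R,T,H$ of Lemma \ref{dilate}, and let
$U(x)=x^{-2}\E[R^2;R\le x]$. Then $Q=T/U$ and $H=T+U$. Moreover, $H$ is
locally Lipschitz and tends to $0$, and $xH'(x)=-2U(x)$ almost everywhere.

Assume (i). The lower bound on $Q$ shows that $T$ never vanishes and that
$H\le\Lambda T$ on $[1,\infty)$, for some $\Lambda$. The upper bound shows,
after decreasing $b$, that $U\ge bH$ near infinity. So $x^{2b}H(x)$ is
eventually nonincreasing, and
$$T(xy)\le H(xy)\le Cy^{-2b}H(x)\le C\Lambda y^{-2b}T(x),\qquad x,y\ge1.$$
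Thus (\ref{tails}) holds. Proposition \ref{laplace} and (\ref{girko}) give
(\ref{lapf}), and (ii) follows. Clearly (ii) implies (iii). It remains to show
that (iii) fails when either half of (i) does.

Suppose that $Q(x_j)\to0$ for some $x_j\to\infty$. Choose integers $n_j$ with
$n_jU(x_j)\to\infty$ and $n_jT(x_j)\to0$. Truncating at $x_j$ and using
Lindeberg's theorem, we see that
$$\frac{2(\xi_1+\dots+\xi_{n_j})}{x_j\sqrt{n_jU(x_j)}}$$
converges in law to $\xi^{(2)}$. Given $\rho$, take a Gaussian pencil of
relative rank at most $\rho$ satisfying (\ref{var}), and replace its
coefficients by independent copies of this sum. For large $j$, the result is a
$\xi$-pencil of the same rank with $\Var\hm(f_0)\ge1/8$. As $\rho$ is
arbitrary, (iii) fails.

Suppose finally that $Q(x_j)\to\infty$ for some $x_j\to\infty$. Let
$n_j=\lfloor1/T(x_j)\rfloor$ and $S_j=(\xi_1+\dots+\xi_{n_j})/x_j$. The number
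of terms with $|\xi_k|>x_j$ converges in law to a Poisson variable of mean
$1$. The other terms contribute to $S_j$ a variable with second moment
$n_jU(x_j)\to0$. Since $1/e>1/3$, there are integers $N_j\to\infty$ such that,
for large $j$,
$$\PP\big(|S_j|\le2^{-N_j}\big)\ge1/3,\qquad\PP\big(|S_j|\ge1/2\big)\ge1/3.$$
Let $\X$ be the nilpotent Jordan block of size $N_j$, with $S_j$ added in its
lower left corner. This is a $\xi$-pencil of rank one, whose eigenvalues are
the $N_j$th roots of $S_j$. Take $f\in C_c^2$ equal to $1$ on $\{|z|\le1/2\}$
and to $0$ on $\{|z|\ge3/4\}$. For large $j$, $\hm(f)$ equals $1$ on the first
event and $0$ on the second. So (iii) fails again. \fin

\begin{thebibliography}{99}

\bibitem{BC} F. Benaych-Georges and T. Cabanal-Duvillard, Marchenko-Pastur
theorem and Bercovici-Pata bijections for heavy-tailed or localized vectors,
arXiv:1204.5154.

\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"\i, Spectrum of
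non-Hermitian heavy tailed random matrices, {\it Comm. Math. Phys.} 307
(2011), 513--560.

\bibitem{CHM} D. Chafa\"\i, A. Hardy and M. Ma\"\i da, Concentration for
Coulomb gases and Coulomb transport inequalities, {\it J. Funct. Anal.} 275
(2018), 1447--1483.

\bibitem{CV} K. Costello and V. Vu, Concentration of random determinants and
permanent estimators, {\it SIAM J. Discrete Math.} 23 (2009), 1356--1371.

\bibitem{Fe} W. Feller, On regular variation and local limit theorems,
{\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 1
(1967), 373--388.

\bibitem{Gi} V. L. Girko, Circular law, {\it Theory Probab. Appl.} 29 (1984),
694--706.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral
measure for large matrices, {\it Electron. Comm. Probab.} 5 (2000), 119--136.

\bibitem{GL} A. Guntuboyina and H. Leeb, Concentration of the spectral measure
of large Wishart matrices with dependent entries, {\it Electron. Comm.
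Probab.} 14 (2009), 334--342.

\bibitem{HX} C. Houdr\'e and H. Xu, Concentration of the spectral measure for
large random matrices with stable entries, arXiv:0706.1753.

\bibitem{Ja} S. Janson, On hypercontractivity for multipliers on orthogonal
polynomials, {\it Ark. Mat.} 21 (1983), 97--110.

\bibitem{Ka} D. M. Kane, The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions, {\it Comput. Complexity} 20 (2011),
389--412.

\bibitem{KZ} M. Kieburg and J. Zhang, Stable distributions and domains of
attraction for unitarily invariant Hermitian random matrix ensembles,
arXiv:2110.14877.

\bibitem{KS} W. Krakowiak and J. Szulga, Hypercontraction principle and random
multilinear forms, {\it Probab. Theory Related Fields} 77 (1988), 325--342.

\bibitem{Le} P. L\'evy, {\it Th\'eorie de l'addition des variables
al\'eatoires}, Gauthier-Villars, Paris, 1937.

\bibitem{NT} T. Netzer and A. Thom, Polynomials with and without determinantal
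representations, {\it Linear Algebra Appl.} 437 (2012), 1579--1595.

\bibitem{Sz} J. Szulga, A note on hypercontractivity of stable random
variables, {\it Ann. Probab.} 18 (1990), 1746--1758.

\end{thebibliography}

\end{document}
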